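\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Quantitative Unicity and Discrete Displacement Convexity for Monotone Profiles of Coupled Scalar Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the strictly positive gap condition and for a regular window, the potential of a coupled scalar system is known to have one non-decreasing minimizer up to translation. We strengthen this to an inequality: for every regular window with a finite first moment, the excess potential of a non-decreasing pair of profiles explicitly controls its displacement from the minimizer. For windows comparable to the uniform one and Lipschitz update functions, the excess dominates the squared $L^2$ distance to the minimizers if and only if the uncoupled potential grows at least quadratically away from its zeros. If $\gamma$ is the constant of that growth, the stability constant is at least of order $\gamma^{3/2}$, and this exponent is optimal. We also extend displacement convexity to spatially discrete systems, as asked by El-Khatib, Macris, Richardson and Urbanke.
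\end{abstract}

\section{Introduction}

A spatially coupled system is a chain of copies of a graphical model that interact through an averaging window. When the state of each copy is a scalar, message passing on the chain is described by a pair of Density Evolution (DE) equations. At the threshold of the coupled system these equations have a stationary front joining two fixed points of the uncoupled recursion \cite{KRU}. The front is a stationary point of a potential functional $\W$.

El-Khatib, Macris, Richardson and Urbanke \cite{EMRU}, extending \cite{EMU}, showed that $\W$ is displacement convex in the sense of McCann \cite{McCann}. Their main theorem states that, under the strictly positive gap condition and for a regular window, the non-decreasing minimizer is unique up to translation. The long version \cite{EMRU2} removes the decay assumptions on the profiles, and leaves open whether the analysis can be adapted to the discrete chains used in practice. The same convex structure had been used for phase boundaries in \cite{AB}, \cite{CCELM}. These unicity results give no rate at which a pair of nearly minimal potential must approach the front. The closest quantitative bounds we know are perturbative. For a smooth one-component model, \cite[Lemma 8.1]{CO} bounds the squared $L^2$ distance by the excess free energy, provided the profile is already close to the front in a Sobolev norm.

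Here we prove stability inequalities that hold for \emph{all} non-decreasing profiles, with explicit constants. We assume the strictly positive gap condition throughout, and write $\E$ for the excess of $\W$ over its minimum. Theorem~\ref{thmRegular} applies to every regular window with a finite first moment, and the case $\E=0$ is the unicity theorem of \cite{EMRU}. Theorem~\ref{thmFlat}, our main result, is a stronger bound for \emph{flat} windows, that is, windows comparable to the uniform one. It is attained up to an absolute constant by a family of examples. Neither theorem needs continuity of the update functions. If these are Lipschitz, the window has a flat density, and the uncoupled potential is at least $\gamma$ times the squared distance to its zeros, we deduce
\[
\E(f,g)\ \ge\ c\,\gamma^{3/2}\inf_{\tau\in\R}\Big(\|f-f_*(\cdot-\tau)\|_2^2+\|g-g_*(\cdot-\tau)\|_2^2\Big).
\]
Here $(f_*,g_*)$ is the front, and $c$ depends only on the Lipschitz and flatness constants. The quadratic growth is necessary, and the exponent $3/2$ cannot be lowered.

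Our windows may have atoms, which lets us treat the discrete problem of \cite{EMRU2}. The discrete potential is displacement convex along a rounded interpolation. Its minimizer need not be unique, but for flat windows and quadratic growth we find the worst-case order of the displacement between two minimizers on the bulk of the front. Under the hypotheses of the $L^2$ inequality, and for a window of bounded variation, discrete minimizers converge to the continuum front at the optimal rate.

Section~\ref{secSetUp} fixes the model. Section~\ref{secDC} gives an exact formula for $\E$, and Section~\ref{secIso} proves the isoperimetric inequality on which the paper rests. The stability theorems are in Section~\ref{secStab}, and discrete systems are treated in Section~\ref{secDiscrete}.

\section{Set Up and Variational Formulation}\label{secSetUp}

The \emph{update functions} $h_f,h_g:[0,1]\to[0,1]$ are non-decreasing and fix $0$ and $1$. Their generalized inverses are determined outside a countable set. The uncoupled potential of \cite{KRU} is
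\[
\phi(u,v)=\int_0^u h_g^{-1}+\int_0^v h_f^{-1}-uv .
\]
We always assume the \emph{strictly positive gap condition}: $\phi$ vanishes at $(0,0)$ and $(1,1)$ and is positive elsewhere in $[0,1]^2$. To quantify it, let $\rho(u,v)=\min(u+v,\,2-u-v)$. A \emph{gap modulus} is a non-decreasing function $\gamma:(0,1]\to(0,1]$ such that
\[
\phi\ge\gamma(\rho)\rho^2\qquad\text{wherever }\rho>0 .
\]
One always exists, namely $\gamma(r)=\min(1,\min_{\rho\ge r}\phi/\rho^2)$. We fix a gap modulus and put $\psi(r)=\gamma(r)r^2$. The gap is \emph{quadratic} if $\gamma$ can be taken constant.

\emph{Example.} Suppose that $h_f,h_g$ are differentiable at $0$ and $1$, with $h_f'h_g'<1$ at both points. Choose $a>h_f'(0)$ and $b>h_g'(0)$ with $ab<1$. Near the origin $\phi\ge u^2/(2b)+v^2/(2a)-uv$, a positive definite form. The same argument applies at $(1,1)$, so the gap is quadratic. This covers the $(3,6)$-regular Gallager ensemble on the erasure channel at its MAP threshold, normalized as in \cite{EMRU}. There the two products are $0$ and about $0.48$.

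A \emph{window} is an even probability measure $w$ on $\R$ with a finite first moment. Set
\[
\Omega(t)=w((-\infty,t]),\qquad V(t)=\int_{-\infty}^t\Omega=\int w(\dd z)\,(t-z)_+ .
\]
The kernel $V$ is convex, $V(t)\ge t_+$, and $V(t)-V(-t)=t$. The window is \emph{regular} if it has a density that is positive on an interval $(-W,W)$, $W\le\infty$, and zero outside. For $0<\kappa\le1$ and $0\le\Delta<1$, it is \emph{$(\kappa,\Delta)$-flat} if it is carried by $[-1,1]$ and
\[
\kappa|I|\le w(I)\le|I|/\kappa\qquad\text{for all intervals } I\subset[-1,1]\text{ with }|I|>\Delta .
\]
Other widths reduce to this one by scaling. The uniform density is $(\frac12,0)$-flat. The uniform distribution on $\Delta\Z\cap[-1,1]$, with $1/\Delta\ge2$ an integer, is $(\frac16,\Delta)$-flat.

In this paper a \emph{profile} is a non-decreasing right-continuous function on $\R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Writing $f^w$ for the convolution of $f$ with $w$, the DE equations are
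\begin{equation}\label{eqDE}
g=h_g(f^w),\qquad f=h_f(g^w).
\end{equation}
The potential of a pair of profiles is
\[
\W(f,g)=\int_\R\dd x\int w(\dd z)\,\phi\big(g(x),f(x-z)\big)\in[0,\infty].
\]
This is the functional of \cite{EMRU}, written as in \cite[Eq.~(13)]{EMRU2}. Let $\W_*$ be its infimum over pairs of profiles, and let $\E=\W-\W_*$. For windows with a bounded density, increasing rearrangement does not increase $\W$ \cite[Prop.~3.4]{EMRU2}. For a non-monotone pair our results therefore control the rearranged pair.

Let $X=X_f\sqcup X_g$ consist of two copies of $(0,1)$ with Lebesgue measure. Its points are called \emph{labels}. The \emph{position function} $p:X\to\R$ of a pair $(f,g)$ is $p(i)=\min\{x:f(x)\ge i\}$ on $X_f$, and likewise with $g$ on $X_g$. Every real function on $X$ that is non-decreasing on each copy agrees almost everywhere (a.e.) with a position function. We also write $\W(p)$ for $\W(f,g)$. Displacement interpolation is the linear interpolation $p_\lambda=(1-\lambda)p_0+\lambda p_1$.

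To compare $p$ with a minimizer $p_*$ we use the \emph{displacement} $\delta=p-p_*$. Let $\bar\delta:(0,2)\to\R$ be its left-continuous non-decreasing rearrangement, and define the \emph{spread}
\[
S(r)=\bar\delta(2-r)-\bar\delta(r),\qquad 0<r\le1 .
\]
This is the oscillation of $\delta$ after a mass $r$ is discarded at each extreme. It vanishes identically if and only if the two pairs differ by a common translation.

\section{Displacement Convexity}\label{secDC}

An \emph{edge} is an ordered couple $(i,j)$ of labels from different copies. For $A,B\subset X$, the symbol $A\times B$ denotes the set of edges from $A$ to $B$, with product measure. Let $k$ equal $h_f^{-1}$ on $X_f$ and $h_g^{-1}$ on $X_g$. Since $\phi(1,1)=0$, we have $\int_Xk=1$.

A \emph{weighting} is a measurable function $P$ from edges to $[0,1]$ such that, a.e.,
\[
P(i,j)+P(j,i)=1,\qquad\int\dd j\,P(i,j)=k(i).
\]
This notion does not involve the window. If $|B\cap X_g|=u$ and $|B\cap X_f|=v$, then $\int_{B\times B}P=uv$. As $k$ is non-decreasing on each copy,
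\begin{equation}\label{eqCut}
\int_{B\times B^c}P=\int_Bk-uv\ \ge\ \phi(u,v),
\end{equation}
with equality when $B$ meets each copy in an initial interval. The equality case is a form of the spatial integration identity of \cite{KRU} used in \cite{EMRU}. The inequality is the counting argument behind the Gale--Ryser theorem \cite{Gale}. We say that $P$ \emph{calibrates} $p$ if, for a.e.\ edge,
\begin{equation}\label{eqCal}
\Omega(t-)\le P(i,j)\le\Omega(t),\qquad t=p(i)-p(j).
\end{equation}

\begin{proposition}\label{propRep}
Let $w$ be any window.

(a) For every weighting $P$ and every pair of profiles,
\begin{equation}\label{eqRep}
\W(p)=\int_{X_f\times X_g}\Big\{V\big(p(i)-p(j)\big)-P(i,j)\big(p(i)-p(j)\big)\Big\},
\end{equation}
and the integrand is non-negative.

(b) Some weighting calibrates some pair. Every calibrated pair is a minimizer, and its weighting calibrates all minimizers. The potential is displacement convex.

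(c) If $w$ has a density, every pair of profiles that solves \eqref{eqDE} a.e.\ is a minimizer. For any window, if $h_f,h_g$ are continuous, every minimizer solves \eqref{eqDE}.
\end{proposition}

Functionals of the shape \eqref{eqRep} also occur for random graphs with given degrees \cite{CDS} and as duals of regularized transport problems. For quadratic regularization, a local Polyak--{\L}ojasiewicz inequality is proved in \cite{GNR}. We do not use these results.

\begin{IEEEproof}[Proof of Proposition~\ref{propRep}]
(a) By \eqref{eqCut}, $\phi(g(x),f(x-z))=\int_{B\times B^c}P$ for
\[
B=\{i\in X_f:p(i)\le x-z\}\cup\{j\in X_g:p(j)\le x\}.
\]
Fix $(i,j)\in X_f\times X_g$ and let $t=p(i)-p(j)$. The edge $(i,j)$ leaves $B$ for a set of $x$ of length $(-t-z)_+$, and $(j,i)$ does so for a set of length $(t+z)_+$. By Tonelli's theorem, $\W$ is the integral of $PV(-t)+(1-P)V(t)=V(t)-Pt$.

(b) Let $\Omega_n,V_n$ correspond to the convolution of $w$ with a centered Gaussian of variance $n^{-2}$. Divide each copy into $n$ equal cells. For $p$ constant on cells, not necessarily monotone, put
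\[
F_n(p)=\int_{X_f\times X_g}V_n\big(p(i)-p(j)\big)+\int_{X_g}p-\int_Xkp .
\]
Adding a constant to $p$ leaves $F_n$ unchanged. Let $u_x$ and $v_x$ be the measures of $\{p\le x\}$ in $X_g$ and $X_f$. From $V_n(t)\ge t_+$ and the layer cake formula,
\begin{equation}\label{eqCoercive}
F_n(p)\ge\int_{X_f\times X_g}\max\big(p(i),p(j)\big)-\int_Xkp
=\int_\R\dd x\Big\{\int_{\{p\le x\}}k-u_xv_x\Big\}\ge\int_\R\dd x\,\phi(u_x,v_x).
\end{equation}
The right side is at least $\psi(1/n)(\max p-\min p)$, so $F_n$ has a minimizer $p_n$. Put $P_n(i,j)=\Omega_n(p_n(i)-p_n(j))$. Stationarity says that $\int\dd j\,P_n(i,j)$ is the average of $k$ over the cell of $i$. Since $\Omega_n$ is strictly increasing, $p_n$ is non-decreasing on each copy. It thus describes a pair $(f_n,g_n)$.

Translate this pair so that $f_n+g_n$ crosses $1$ at the origin. We have $F_n(p_n)\le F_n(0)\le V(0)+1$. Hence, by \eqref{eqCoercive} and monotonicity, $\rho(g_n(x),f_n(x))\ge r$ forces $|x|\le(V(0)+1)/\psi(r)$. The profiles are therefore tight. Along a subsequence, $p_n$ converges a.e.\ to a position function $p$, and $P_n$ converges weakly in $L^2$ to some $P$, which is a weighting. With $t=p(i)-p(j)$, weak convergence of the windows gives $\Omega(t-)\le\liminf P_n\le\limsup P_n\le\Omega(t)$ a.e. Fatou's lemma yields \eqref{eqCal}.

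Condition \eqref{eqCal} says exactly that $t$ minimizes $s\mapsto V(s)-P(i,j)s$. The remaining assertions now follow from \eqref{eqRep}, the convexity of $V$, and $\W_*\le V(0)<\infty$.

(c) Note that $g^w(x)=\int_{X_g}\dd j\,\Omega(x-p(j))$. Let $(f,g)$ solve \eqref{eqDE} and let $i\in X_f$. Then $h_f(g^w(x))<i$ for a.e.\ $x<p(i)$, and $h_f(g^w(x))\ge i$ for a.e.\ $x>p(i)$. If $w$ has a density, $g^w$ is continuous, so $g^w(p(i))=k(i)$ for all but countably many $i$. The same holds on $X_g$. Thus $\Omega(p(i)-p(j))$ is a weighting, and it calibrates $p$.

Conversely, \eqref{eqCal} gives $k(i)\le g^w(x)$ for a.e.\ $i\le f(x)$, and $k(i)\ge g^w(x)$ for a.e.\ $i>f(x)$. If $h_f$ is continuous, then $h_f(k(i))=i$, whence $f(x)=h_f(g^w(x))$. The other equation is symmetric.
\end{IEEEproof}

From now on $(f_*,g_*)$ is a minimizer, $P$ calibrates its position function $p_*$, and $t_{ij}=p_*(i)-p_*(j)$. Define
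\[
D_{ij}(s)=V(t_{ij}+s)-V(t_{ij})-P(i,j)s,\qquad c_\sigma(i,j)=P(i,j)-\Omega(t_{ij}-\sigma)\quad(\sigma>0).
\]
Then $D_{ij}(s)=D_{ji}(-s)\ge0$, and \eqref{eqRep} gives
\begin{equation}\label{eqExcess}
\E=\int_{X_f\times X_g}D_{ij}\big(\delta(i)-\delta(j)\big)
=\int_{\{\delta(i)<\delta(j)\}}\int_0^{\delta(j)-\delta(i)}\dd\sigma\,c_\sigma(i,j).
\end{equation}
The quantity $c_\sigma$ is non-decreasing in $\sigma$, and by \eqref{eqCal}
\begin{equation}\label{eqC}
w\big((t_{ij}-\sigma,t_{ij})\big)\le c_\sigma(i,j)\le w\big((t_{ij}-\sigma,t_{ij}]\big).
\end{equation}

\section{Isoperimetry}\label{secIso}

By \eqref{eqC}, a small displacement is felt only by edges whose length is about the width of the window or less. Inequality \eqref{eqCut} does not suffice to count them, because its left side may be carried by long edges. We show that the gap condition forces many short edges across every cut.

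\begin{proposition}\label{propIso}
Let $q:X\to\R$ be measurable, $R>0$ and $0<r\le\frac13$. Assume that
\begin{equation}\label{eqLeak}
\int_{\{q(i)-q(j)<-R\}}P\le\psi(r)/2 .
\end{equation}
If $|B|\ge3r$ and $|B^c|\ge3r$, then the edges of $B\times B^c$ with $|q(i)-q(j)|\le R$ have measure at least $\psi(r)/12$.
\end{proposition}

The proof follows a connected family of ordered cuts and shows that, if the conclusion fails, one side of the partition dominates all of them. It uses the exchange property that defines strong orderings of bipartite graphs \cite{SBS}.

\begin{IEEEproof}[Proof of Proposition~\ref{propIso}]
Call the labels of $B$ black and the others white. Call the ends of an edge \emph{neighbors} if $|q(i)-q(j)|\le R$. Let $\varepsilon$ be the measure of the edges in $X_f\times X_g$ that join neighbors of different colors. Suppose that $\varepsilon<\psi(r)/12$.

\emph{Balanced cuts.} Order each copy by $q$, breaking ties by the label. The \emph{rank} of a label is the measure of its predecessors. It is uniformly distributed on each copy. For $(u,v)\in[0,1]^2$ define subsets of $X_f\times X_g$ by
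\begin{align*}
Q_1&=\{\operatorname{rank}i<v,\ \operatorname{rank}j>u,\ q(i)-q(j)\ge-R\},\\
Q_2&=\{\operatorname{rank}i>v,\ \operatorname{rank}j<u,\ q(i)-q(j)\le R\}.
\end{align*}
Apply \eqref{eqCut} to the set of labels of rank below $v$ in $X_f$ or below $u$ in $X_g$. With \eqref{eqLeak} and $P\le1$, this gives
\[
|Q_1|+|Q_2|\ge\phi(u,v)-\psi(r)/2 .
\]
Let $Z=\{(u,v):\rho(u,v)\ge r,\ |Q_1|=|Q_2|\}$, a compact set. On each segment $u+v=\text{const}$ of the square, $|Q_1|-|Q_2|$ is continuous and non-decreasing in $v$. Moreover $Q_1$ is null at one end of the segment and $Q_2$ at the other. So $u+v$ maps $Z$ onto $[r,2-r]$ with connected fibers, and $Z$ is connected. On $Z$,
\begin{equation}\label{eqN}
N:=|Q_1|=|Q_2|\ge\gamma(r)\rho^2/4>3\varepsilon .
\end{equation}

\emph{One color dominates.} Fix a point of $Z$, and let $(i_1,j_1)\in Q_1$ and $(i_2,j_2)\in Q_2$. Then $q(i_1)\le q(i_2)$ and $q(j_2)\le q(j_1)$. Whenever $q(i_1)\le q(i)\le q(i_2)$ and $q(j_2)\le q(j)\le q(j_1)$, we have
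\begin{equation}\label{eqSandwich}
-R\le q(i_1)-q(j_1)\le q(i)-q(j)\le q(i_2)-q(j_2)\le R .
\end{equation}
In particular, all four edges formed from $i_1,i_2$ and $j_1,j_2$ join neighbors.

Let $a_l$ and $b_l$ be the measures of the all-white and all-black edges of $Q_l$. Then $a_l+b_l\ge N-\varepsilon>2N/3$. Exchanging $j_1$ and $j_2$ preserves measure. It turns two monochromatic edges of opposite colors, one from each $Q_l$, into two edges counted by $\varepsilon$. Hence
\[
\max(a_1b_2,\,b_1a_2)\le\varepsilon^2<N^2/9 .
\]
It follows that exactly one of the conditions $\min(a_1,a_2)\ge N/3$ and $\min(b_1,b_2)\ge N/3$ holds. Both conditions are closed in $(u,v)$, so one of them holds on all of $Z$. By symmetry of the colors, assume it is the first.

\emph{Counting.} Let $(u,v)\in Z$, let $i\in X_f$ have rank $v$, and let $\nu$ be the measure of its white neighbors. By \eqref{eqSandwich}, $i$ is a neighbor of the $X_g$-end of every edge in $Q_1\cup Q_2$. Therefore $v\nu\ge a_1\ge N/3$ and $(1-v)\nu\ge a_2\ge N/3$. Since $\min(v,1-v)\le\rho$, \eqref{eqN} gives
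\[
\nu\ge N/(3\rho)\ge\gamma(r)r/12 .
\]
The same bound holds for a label of rank $u$ in $X_g$.

The projections of $Z$ on the two axes are intervals. Their lengths add up to at least $2-2r$, because $u+v$ ranges over $[r,2-r]$. So the bound on $\nu$ holds for all labels outside a set of measure $2r$, and hence for black labels of total measure at least $r$. This gives $\varepsilon\ge\gamma(r)r^2/12$, a contradiction.
\end{IEEEproof}

\section{Stability of Minimizer}\label{secStab}

In this section $(f,g)$ is an arbitrary pair of profiles, with excess $\E$ and spread $S$ relative to $(f_*,g_*)$. We begin with regular windows.

\begin{theorem}\label{thmRegular}
Let $w$ be regular and $0<r\le\frac13$. Choose $R\in(0,W)$ with $\Omega(-R)\le\psi(r)/2$, and let
\[
\Gamma_R(s)=\int_0^s\dd\sigma\,\min_{|t|\le R}w\big((t-\sigma,t)\big),
\]
which is positive for $s>0$. Then
\[
\E\ge\Gamma_R\big(\psi(r)S(3r)/12\big).
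\]
In particular, all minimizers and all pairs of profiles solving \eqref{eqDE} are translates of $(f_*,g_*)$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eqCal}, condition \eqref{eqLeak} holds for $q=p_*$. If $\bar\delta(3r)<\theta<\bar\delta(2-3r)$, the set $B_\theta=\{\delta<\theta\}$ and its complement have measure at least $3r$. Integrating Proposition~\ref{propIso} over these $\theta$ gives
\[
\int_{X_f\times X_g}\mathbf 1_{\{|t_{ij}|\le R\}}\,|\delta(i)-\delta(j)|\ge\psi(r)S(3r)/12 .
\]
By \eqref{eqC}, $D_{ij}(s)\ge\Gamma_R(|s|)$ when $|t_{ij}|\le R$. The function $\Gamma_R$ is convex and increasing, so \eqref{eqExcess} and Jensen's inequality give the bound. If $\E=0$, then $S\equiv0$. Solutions of \eqref{eqDE} have $\E=0$ by Proposition~\ref{propRep}(c).
\end{IEEEproof}

We do not claim that this bound has the best dependence on $r$ or $\gamma$. For flat windows we can do better. Define the cost
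\[
L(\gamma,s)=\frac{\gamma^{3/2}s^2}{1+\gamma^{1/2}s},\qquad\Lambda(s)=L(1,s).
\]
It is non-decreasing in both arguments, and within a factor $2$ of $\min(\gamma^{3/2}s^2,\gamma s)$. The function $\Lambda$ is convex.

\begin{theorem}\label{thmFlat}
Let $w$ be $(\kappa,\Delta)$-flat and let $\gamma$ be any gap modulus. Then
\begin{equation}\label{eqMain}
\E+\sqrt{\gamma(1)}\,\Delta^2\ \ge\ 10^{-6}\kappa^2\int_0^1\dd r\;r\,L\big(\gamma(r/6),S(r)\big).
\end{equation}
\end{theorem}

The proof uses level sets and dyadic truncation, as in the classical passage from isoperimetric to Sobolev inequalities \cite{Mazya}. We first bound the cost of moving one set of labels rigidly.

\begin{lemma}\label{lemShift}
Let $w$ be $(\kappa,\Delta)$-flat, $\Delta<\sigma\le1$, and $|B|,|B^c|\ge3r>0$. Then $\int_{B\times B^c}c_{2\sigma}\ge\kappa\sigma\psi(r)/12$.
\end{lemma}

\begin{IEEEproof}
Take $q=p_*-\sigma\mathbf 1_B$ and $R=1$, and consider an edge with $q(i)-q(j)<-1$. If it is not in $B\times B^c$, then $t_{ij}<-1$ and $P(i,j)=0$. If it is, then $\Omega(t_{ij}-2\sigma)=0$ and $P(i,j)=c_{2\sigma}(i,j)$. So if \eqref{eqLeak} fails, $\int_{B\times B^c}c_{2\sigma}>\psi(r)/2$ and we are done.

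Otherwise Proposition~\ref{propIso} provides edges of $B\times B^c$, of measure at least $\psi(r)/12$, with $|t_{ij}-\sigma|\le1$. For each of them $(t_{ij}-2\sigma,t_{ij})\cap[-1,1]$ has length at least $\sigma$. Thus $c_{2\sigma}\ge\kappa\sigma$ by \eqref{eqC}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thmFlat}]
Substitute $\sigma=\theta-\delta(i)$ and $\sigma=\delta(j)-\theta$ in \eqref{eqExcess}, and average the two results. This gives $\E=\int_\R e(\theta)\,\dd\theta$, where for a.e.\ $\theta$
\[
e(\theta)=\frac12\int_{B_\theta\times B_\theta^c}\big(c_{\theta-\delta(i)}+c_{\delta(j)-\theta}\big)\ge0,\qquad B_\theta=\{\delta<\theta\}.
\]

\emph{One block.} Let $[y,y']\subset[3r,2-3r]$ satisfy $(y'-y)^2\le\kappa^2\psi(r)/12$. Let $J=(\bar\delta(y),\bar\delta(y'))$ have length $\ell$. Suppose that $\ell>8\Delta$, and put $\sigma=\min(\ell/8,1)>\Delta$.

For $\theta$ in the middle half of $J$, Lemma~\ref{lemShift} applies to $B_\theta$. The integrand of $e(\theta)$ is at least $c_{2\sigma}$ unless both $\delta(i)$ and $\delta(j)$ lie in $J$. Since $|\{\delta\in J\}|\le y'-y$, these exceptional edges have measure at most $(y'-y)^2/4$. On them $c_{2\sigma}\le2\sigma/\kappa$, by \eqref{eqC} and flatness. Hence
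\begin{equation}\label{eqDensity}
e(\theta)\ge\frac12\Big(\frac{\kappa\sigma\psi(r)}{12}-\frac{\sigma(y'-y)^2}{2\kappa}\Big)\ge\frac{\kappa\sigma\psi(r)}{48}.
\end{equation}
Integrating over the middle half of $J$ gives
\begin{equation}\label{eqBlock}
\int_Je\ge\frac{\kappa\psi(r)}{768}\big(\Lambda(\ell)-64\Delta^2\big).
\end{equation}
This also holds when $\ell\le8\Delta$, since the right side is then non-positive.

\emph{One dyadic scale.} Let $r_m=2^{-m}$. For $m\ge1$ put $\gamma_m=\gamma(r_m/3)$ and $s_m=S(r_m)-S(r_{m-1})$. Cut each of $[r_m,2r_m]$ and $[2-2r_m,2-r_m]$ into
\[
n_m=\Big\lceil\frac{11}{\kappa\sqrt{\gamma_m}}\Big\rceil\le\frac{12}{\kappa\sqrt{\gamma_m}}
\]
equal blocks. They satisfy the condition above with $r=r_m/3$, for which $\psi(r)=\gamma_mr_m^2/9$. The $2n_m$ corresponding lengths $\ell$ add up to $s_m$. By convexity,
\[
\sum\Lambda(\ell)\ge\frac{s_m^2}{2n_m+s_m}\ge\frac{\kappa}{24\gamma_m}L(\gamma_m,s_m).
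\]
The intervals $J$ of all blocks at all scales are disjoint. Summing \eqref{eqBlock} over them, we obtain
\begin{equation}\label{eqSum}
\E\ge\frac{\kappa^2}{165888}\sum_{m\ge1}r_m^2L(\gamma_m,s_m)-\frac29\Delta^2\sum_{m\ge1}r_m^2\sqrt{\gamma_m}.
\end{equation}
The subtracted term is at most $\sqrt{\gamma(1)}\,\Delta^2$.

\emph{All scales.} Since $S(1)=0$, we have $S(r_m)=s_1+\dots+s_m$. The function $s\mapsto\sqrt{L(\gamma,s)}$ is subadditive, because its quotient by $s$ is non-increasing. Also $\gamma_m\le\gamma_l$ for $l\le m$. Therefore
\[
r_m\sqrt{L(\gamma_m,S(r_m))}\le\sum_{l=1}^m2^{l-m}\,r_l\sqrt{L(\gamma_l,s_l)} .
\]
For $r\in[r_m,2r_m]$ we have $\gamma(r/6)\le\gamma_m$ and $S(r)\le S(r_m)$. Young's convolution inequality in $\ell^2$ now gives
\[
\int_0^1\dd r\;r\,L\big(\gamma(r/6),S(r)\big)\le\frac32\sum_mr_m^2L(\gamma_m,S(r_m))\le6\sum_mr_m^2L(\gamma_m,s_m).
\]
Combine this with \eqref{eqSum} and $6\cdot165888<10^6$.
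\end{IEEEproof}

We next pass from displacements to the profiles themselves. Let
\[
\dist(f,g)^2=\inf_{\tau\in\R}\Big(\|f-f_*(\cdot-\tau)\|_2^2+\|g-g_*(\cdot-\tau)\|_2^2\Big).
\]

\begin{theorem}\label{thmL2}
Let $w$ be $(\kappa,0)$-flat and let $h_f,h_g$ be $K$-Lipschitz. There is a $c>0$ with $\E\ge c\,\dist^2$ for all pairs of profiles if and only if the gap is quadratic. For a constant gap modulus $\gamma$,
\begin{equation}\label{eqL2}
\dist(f,g)^2\le2\cdot10^7K\kappa^{-3}\gamma^{-3/2}\,\E(f,g).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\gamma$ be constant, and translate the minimizer so that $\bar\delta(1)=0$. Each $D=D_{ij}$ is non-negative, $|D'|\le1$, and $D'$ is $\kappa^{-1}$-Lipschitz. Hence $D'^2\le2D/\kappa$, and
\[
D(s+s')\le2D(s)+\min(s'^2/\kappa,|s'|)\le2D(s)+2\Lambda(|s'|)/\kappa .
\]
Apply this once with $s=\delta(i)-\delta(j)$ and once with $s=0$. With $\mu=\min(|\delta(i)|,|\delta(j)|)$ we get
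\[
D_{ij}(\delta(i))+D_{ji}(\delta(j))\le2D_{ij}\big(\delta(i)-\delta(j)\big)+4\Lambda(\mu)/\kappa .
\]
The set $\{|\delta|>S(r)\}$ has measure at most $2r$. So $\{\mu>S(r)\}$ has measure at most $r^2$ in $X_f\times X_g$, and $\int\Lambda(\mu)\le\int_0^1\dd r\,2r\Lambda(S(r))$. Using $\Lambda\le\gamma^{-3/2}L(\gamma,\cdot)$ and Theorem~\ref{thmFlat}, we find
\begin{equation}\label{eqSeparate}
\int_{X_f\times X_g}\big\{D_{ij}(\delta(i))+D_{ji}(\delta(j))\big\}\le\big(2+8\cdot10^6\kappa^{-3}\gamma^{-3/2}\big)\E .
\end{equation}

For $i\in X_f$ let $I_i$ be the interval with ends $p_*(i)$ and $p(i)$. For a.e.\ $i$ we have $g_*^w(p_*(i))=k(i)$ and $h_f(k(i))=i$. Also $f_*=h_f(g_*^w)$ by Proposition~\ref{propRep}(c). Thus
\[
\int_{X_g}\dd j\,D_{ij}(\delta(i))=\int_{I_i}\dd x\,|g_*^w(x)-k(i)|\ge\frac1K\int_{I_i}\dd x\,|f_*(x)-i| .
\]
Up to a null set, $x\in I_i$ exactly when $i$ lies between $f_*(x)$ and $f(x)$. The right side therefore integrates over $i$ to $\|f-f_*\|_2^2/(2K)$. The same holds for $g$, and \eqref{eqSeparate} gives \eqref{eqL2}.

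Conversely, assume $\E\ge c\,\dist^2$. Let $(g,f)$ equal $(u,v)$ on $[0,\ell)$, with the value $(0,0)$ to the left and $(1,1)$ to the right. As $\ell\to\infty$, $\E=\ell\phi(u,v)+O(1)$. For each $\eta>0$, every translate of $(g_*,f_*)$ is within $\eta$ of $(0,0)$ or $(1,1)$ outside an interval of fixed length. Both points are at Euclidean distance at least $\rho/\sqrt2$ from $(u,v)$. Hence $\dist^2\ge\ell\rho^2/2-o(\ell)$, and $\phi\ge c\rho^2/2$.
\end{IEEEproof}

The powers of $\gamma$ in the last two theorems are optimal.

\begin{proposition}\label{propSharp}
Let $w$ be the uniform density on $[-1,1]$. There is an absolute constant $C$ with the following property. For each integer $n\ge1$ there is a system with $2$-Lipschitz update functions and constant gap modulus $\gamma=(48n)^{-2}$ such that, for every $s>0$, some pair of profiles has
\[
S(r)=2s\quad(0<r<2/3),\qquad\E\le C\,L(\gamma,s).
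\]
For $s=1$ this pair has $\dist^2\ge1/27$ and $\E\le C\gamma^{3/2}$.
\end{proposition}

To build examples we prescribe the minimizer. Given $p_*$ and a window, put $P(i,j)=\frac12(\Omega(t_{ij}-)+\Omega(t_{ij}))$ and $k(i)=\int\dd j\,P(i,j)$. Then $k$ is non-decreasing on each copy, and we take $h_f,h_g$ to be its inverses. For this system $\phi(1,1)=0$, $P$ is a weighting that calibrates $p_*$, and $\phi$ is given by the equality case of \eqref{eqCut}.

\begin{IEEEproof}[Proof of Proposition~\ref{propSharp}]
Let $f_*=g_*$ have derivative $1/(6n)$ for $|x|<n$, $1/3$ for $n<|x|<n+1$, and $0$ elsewhere. Each piece has length at least $1$, so $f_*'\le2(f_*^w)'$. The update functions are therefore $2$-Lipschitz.

To bound $\phi$, assume by symmetry that $v\ge u$, and choose $z$ with $f_*(z)=(u+v)/2$. Consider the labels of $X_f$ positioned in $[z-\frac14,z]$ and those of $X_g$ positioned in $(z,z+\frac14]$. Each set has measure at least $\min(\rho/2,1/(24n))\ge\rho/(24n)$. The edges from the first set to the second cross the cut that defines $\phi(u,v)$, and on them $P\ge\Omega(-\frac12)=\frac14$. Hence $\phi\ge\rho^2/(48n)^2$.

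Take $\delta=s\max(-1,\min(1,p_*/n))$. It equals $-s$ on a mass $2/3$ and $s$ on a mass $2/3$, which gives the spread. The difference $\delta(i)-\delta(j)$ has the sign of $t_{ij}$, or vanishes, and its modulus is at most $s|t_{ij}|/n$. An edge of $X_f\times X_g$ therefore contributes to \eqref{eqExcess} only if $|t_{ij}|<1$ and one of its ends is positioned in $(-n,n)$. Such edges have measure at most $2/(3n)$, and on them $D_{ij}\le2\Lambda(s/n)$. Thus $\E\le2\cdot48^3L(\gamma,s)$.

Finally let $s=1$. On $[-n-2,-n-1]$ the profile $f$ rises linearly from $0$ to $1/3$, while $f_*(\cdot-\tau)$ vanishes there if $\tau\ge0$. This contributes $1/27$ to the squared distance. The case $\tau\le0$ is symmetric.
\end{IEEEproof}

\section{Spatially Discrete Systems}\label{secDiscrete}

Let $w$ be carried by $\Delta\Z$, with $\Delta>0$. A \emph{lattice pair} is a pair of profiles whose position function takes values in $\Delta\Z$. It is determined by the non-decreasing sequences $f_m=f(m\Delta)$ and $g_m=g(m\Delta)$, and
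\[
\W(f,g)=\Delta\sum_{m,l\in\Z}w(\{l\Delta\})\,\phi(g_m,f_{m-l})
\]
is the potential of the discrete chain. A \emph{lattice minimizer} minimizes $\W$ among lattice pairs.

Displacement interpolation leaves the lattice, so we round it. For $\theta\in[0,1)$ let $p^\theta=\Delta\lfloor p/\Delta+\theta\rfloor$. This is the rounding behind the Lov\'asz extension, and inequality \eqref{eqMid} below is discrete midpoint convexity in the sense of \cite{Murota}.

\begin{theorem}\label{thmLattice}
Let $w$ be a window carried by $\Delta\Z$.

(a) For lattice pairs $p_0,p_1$, the function $\lambda\mapsto\int_0^1\dd\theta\,\W(p_\lambda^\theta)$ is convex on $[0,1]$, with end values $\W(p_0)$ and $\W(p_1)$. In particular
\begin{equation}\label{eqMid}
\W\Big(\Delta\Big\lfloor\frac{p_0+p_1}{2\Delta}\Big\rfloor\Big)+\W\Big(\Delta\Big\lceil\frac{p_0+p_1}{2\Delta}\Big\rceil\Big)\le\W(p_0)+\W(p_1).
\end{equation}

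(b) Lattice minimizers exist and minimize $\W$ among all pairs of profiles. They solve \eqref{eqDE} if $h_f,h_g$ are continuous.

(c) If $w$ is $(\kappa,\Delta)$-flat, \eqref{eqMain} holds relative to every lattice minimizer. If moreover $\gamma$ is constant, the spread between any two lattice minimizers satisfies
\[
S(2^{-m})\le\frac{192\,m\,\Delta}{\kappa\sqrt\gamma},\qquad m\ge1 .
\]

(d) Let $n$ and $1/(4\Delta)$ be positive integers, and let $w$ be uniform on $\Delta\Z\cap[-1,1]$. There is a system with constant gap modulus $\gamma=1/(18n^2)$ that has $2^{2n-1}$ lattice minimizers, no two of which are translates. Two of them have $S(\frac12)=\Delta/\sqrt{18\gamma}$.
\end{theorem}

Thus unicity can fail on the lattice, and the order $\Delta/\sqrt\gamma$ in (c) cannot be improved in general. We make no claim about discrete fixed points that are not minimizers.

\begin{IEEEproof}[Proof of Theorem~\ref{thmLattice}]
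The difference $p^\theta(i)-p^\theta(j)$ lies in $\Delta\Z$, at distance less than $\Delta$ from $p(i)-p(j)$. Its mean over $\theta$ is $p(i)-p(j)$. Since $V$ is affine between consecutive lattice points, \eqref{eqRep} gives
\[
\int_0^1\dd\theta\,\W(p^\theta)=\W(p)
\]
for every pair of profiles. Part (a) follows from Proposition~\ref{propRep}(b), and \eqref{eqMid} is the case $\lambda=\frac12$. Taking $p=p_*$ shows that $\W(p_*^\theta)=\W_*$ for a.e.\ $\theta$. Together with Proposition~\ref{propRep}(c), this proves (b).

The first claim of (c) follows from (b). For the second, $\E=0$ means that $e=0$ a.e. By \eqref{eqDensity}, every block then has $\ell\le8\Delta$. So $s_l\le16n_l\Delta\le192\Delta/(\kappa\sqrt\gamma)$ for each $l$, and we sum over $l\le m$.

For (d), prescribe a minimizer with $2n$ jumps of height $1/n$, belonging alternately to $f_*$ and $g_*$, with spacing $\frac12+\frac\Delta2$. An edge between consecutive jumps has $P\ge\Omega(-\frac12-\frac\Delta2)\ge\frac29$ in either direction. Given $(u,v)$, let $\beta_l$ be the fraction of the labels of the $l$-th jump that lie in the corresponding initial interval. By \eqref{eqCut},
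\[
\phi(u,v)\ge\frac{2\Sigma}{9n^2},\qquad\Sigma=\sum_{l=1}^{2n-1}\big\{\beta_l(1-\beta_{l+1})+\beta_{l+1}(1-\beta_l)\big\}.
\]
The $l$-th term is at least $|\beta_l-\beta_{l+1}|$, and at least $\min(\beta_l,1-\beta_l)$. The mean of the $\beta_l$ is $(u+v)/2$, so $\rho/2\le\min(\beta_1,1-\beta_1)+\Sigma\le2\Sigma$. Hence $\phi\ge\rho/(18n^2)\ge\gamma\rho^2$.

Now replace each spacing independently by $\frac12$ or $\frac12+\Delta$, and put the first jump at the origin. Condition \eqref{eqCal} still holds with the same $P$. Indeed, the length of an edge between consecutive jumps has moved to an end of its lattice cell, and all other edges keep their direction and have length at least $\frac32$. So all $2^{2n-1}$ choices are lattice minimizers. Between the two extreme choices the $l$-th jump is displaced by $(l-1)\Delta$, which gives $S(\frac12)=n\Delta$.
\end{IEEEproof}

Finally we compare the discrete and continuum fronts. An order-$\Delta$ comparison of the two recursions is given in \cite{KRU}. The next statement concerns the shape of the minimizer.

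\begin{proposition}\label{propLimit}
Let $w$ be $(\kappa,0)$-flat, with a density of finite total variation $T$ on $\R$. Let $h_f,h_g$ be $K$-Lipschitz, with constant gap modulus $\gamma$. Let $w_\Delta$ be the image of $w$ under rounding to the nearest point of $\Delta\Z$. Then every lattice minimizer $(f_\Delta,g_\Delta)$ for $w_\Delta$ satisfies
\[
\dist(f_\Delta,g_\Delta)^2\le2\cdot10^7K\kappa^{-3}\gamma^{-3/2}\,T\Delta^2,
\]
where the distance is to the minimizers for $w$.
\end{proposition}

\begin{IEEEproof}
Write $z_\Delta$ for the rounding of $z$, and $V_\Delta,\W_\Delta$ for the kernel and potential of $w_\Delta$. Then
\[
V_\Delta(t)-V(t)=\int w(\dd z)\,\big\{(t-z_\Delta)_+-(t-z)_+\big\}.
\]
On a rounding cell that does not contain $t$, the integrand is either $0$ or $z-z_\Delta$, and has Lebesgue mean zero. Such a cell contributes at most $\Delta^2/4$ times the oscillation of the density on it. The cell containing $t$ contributes at most $T\Delta^2/4$. Hence $|V_\Delta-V|\le T\Delta^2/2$.

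Formula \eqref{eqRep} holds for both windows with the same weighting. Using Theorem~\ref{thmLattice}(b) in the middle step,
\[
\W(f_\Delta,g_\Delta)\le\W_\Delta(f_\Delta,g_\Delta)+\tfrac12T\Delta^2\le\W_\Delta(f_*,g_*)+\tfrac12T\Delta^2\le\W_*+T\Delta^2 .
\]
Now apply \eqref{eqL2}.
\end{IEEEproof}

The rate is optimal for every such system. The profile $f_*=h_f(g_*^w)$ is Lipschitz and not constant, so its $L^2$ distance to the step functions of mesh $\Delta$ is asymptotic to $\Delta\|f_*'\|_2/\sqrt{12}$, uniformly in the offset of the grid.

\end{document}
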